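# Linear programming with interval right-hand sides: the worst optimum is NP-hard for a fixed time-invariant model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabrel, Murat and Remli proved that the worst optimum of a linear program with equality constraints and interval right-hand sides is NP-hard to compute. We show that it is strongly NP-hard for a single explicit multi-period model, with one equation per period and the same four activities between any two consecutive periods. Only the horizon and the right-hand sides are input. We then classify the problem on all minor-closed classes of row graphs, assuming that every scenario has a finite optimum. If the class excludes a path, the problem is polynomial. If it contains all paths but excludes a planar graph, the problem is strongly NP-hard, but has a fully polynomial approximation scheme in which the error is measured on the radii of the intervals. If it contains all planar graphs, approximation within any constant factor is NP-hard.

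**Keywords:** linear programming, interval right-hand side, worst optimum, complexity theory, treedepth, treewidth.

## 1 Problem statement

Demand forecasts in a planning model are often known only as intervals. A decision maker who will observe the demands before choosing a plan may want to know in advance how expensive the optimal plan can be. We consider

$$(P^b)\begin{cases}\min & cx\\ \text{s.t.} & Ax=b\\ & x\ge 0\end{cases}$$

with $m$ rows, $n$ columns and rational data. A *scenario* is a vector $b$ with $b_i\in[\tilde b_i-r_i,\tilde b_i+r_i]$ for every $i$, where $r_i\geq0$. We write $v(b)$ for the optimal value of $(P^b)$ and $L$ for the encoding length of the instance. **Throughout, every scenario is assumed to have a finite optimal value.** The *worst optimum* $W$ is the maximum of $v(b)$ over all scenarios.

Gabrel, Murat and Remli [11, Theorem 5] prove that computing $W$ is NP-hard. Their motivating example is production over several periods, but their reduction encodes a hard problem in an unrestricted matrix. This leaves open whether the difficulty occurs in sparse models, or in a model whose technology and costs are fixed in advance.

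We prove that it occurs under both restrictions at once, and we determine which sparsity assumptions help. Sparsity is described by the *row graph* of $A$. Its vertices are the rows, and two rows are adjacent when some column is nonzero in both.

Section 2 recalls the dual formulation and earlier work. Section 3 proves the main theorem: strong NP-hardness for a fixed time-invariant model, whose row graph is a path. Sections 4, 5 and 6 treat row graphs of bounded treedepth, row graphs of bounded treewidth and planar row graphs. Section 7 deduces the classification.

## 2 The worst optimum problem: known results

### 2.1 The dual formulation

For $0\le\rho\le1$, let $W(\rho)$ be the worst optimum when all radii are multiplied by $\rho$, so that $W=W(1)$. Put

$$Y=\{y: A^ty\le c^t\},\qquad R(y)=\sum_{i} r_i|y_i|.$$

As in [11, Section 4.2], strong duality gives

$$W(\rho)=\max_{y\in Y}\ \big(\tilde b^ty+\rho R(y)\big).\tag{1}$$

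A point $y\in Y$ defines an extreme scenario $b(y)$, which takes the upper endpoint where $y_i\ge0$ and the lower endpoint elsewhere. It satisfies $v(b(y))\ge\tilde b^ty+R(y)$.

Every minimal face of $Y$ contains a point of polynomial encoding length [20, Chapter 10]. We can therefore compute an integer $M$ of polynomial length such that (1) remains true with $Y_M=Y\cap[-M,M]^m$ in place of $Y$. By convexity, the maximum is attained at a vertex of $Y_M$.

We will often describe an instance through its dual. Each variable is then a row, each inequality is a column, and each equation is a pair of columns. The standing assumption holds whenever $Y$ is nonempty and $\tilde b^ty+R(y)$ is bounded above on $Y$.

### 2.2 Complexity and sparsity

Chinneck and Ramadan [8] compute $W$ by enumerating the extreme scenarios. For general interval programs, NP-hardness is due to Rohn [19]. The proof in [11] starts from the evaluation of a maximum regret, which Averbakh and Lebedev [2] showed to be strongly NP-hard.

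The closest hardness results for structured interval programs concern flows. Hoppmann-Baum [13] treats interval supplies and demands. Rada et al. [16] treat interval capacities: their problem is strongly NP-hard in general, and is NP-hard with a pseudopolynomial algorithm on series-parallel networks. Both works maximize over the feasible scenarios only, and the network and costs are part of the input. For a different nonconvex problem, box-constrained quadratic programming, Del Pia and Khajavirad [9] prove polynomial solvability on forests and strong NP-hardness at treewidth two.

On the algorithmic side, treedepth is an established parameter in integer programming [10]. For bounded treewidth, Bienstock and Muñoz [5] approximate polynomial programs while allowing small constraint violations. This does not suffice for (1), since an infeasible dual point need not give a lower bound on the value of any scenario.

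## 3 The worst optimum: the case of a time-invariant model

### 3.1 The model

The model has one row for each period $1,\dots,m$. For every $t<m$, it has the following four columns, which are zero outside rows $t$ and $t+1$:

$$\begin{array}{l|rrrr}
\text{row } t&1&-1&2&2\\
\text{row } t+1&2&2&1&-1\\ \hline
\text{cost}&19&19&20&20
\end{array}\tag{2}$$

There are no other columns. Thus $A$ and $c$ depend only on $m$, and the row graph is a path.

**Theorem 1.** *For model (2), deciding whether $W\ge\Theta$ for a given integer $0\le\Theta\le 20m$ is NP-complete. This holds even if each right-hand side is one of the numbers $-2,1,2,4$ or the interval $[1,3]$, and every scenario has a nonempty bounded feasible set.*

We reduce from PARTITION. As in [15], a convex objective forces certain inequalities to be tight. Viewing PARTITION as a sequence of folds goes back to ruler folding [12], and chains of folding inequalities appear in [4]. Here, the whole instance has to be expressed through the right-hand sides.

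### 3.2 Words and runs

Set $z_t=-y_t$. The dual constraints on a consecutive pair $(z,z')=(z_t,z_{t+1})$ are

$$|z|-2z'\le19,\qquad |z'|-2z\le20.\tag{3}$$

We use six letters. Each has a function $g$ and a bound $\theta$, and (3) implies $g\le\theta$.

| Letter | $g(z,z')$ | $\theta$ | Meaning of $g=\theta$ under (3) | Contribution to $(b_t,b_{t+1})$ |
|---|---|---|---|---|
| $\mathsf U$ | $z'-2z$ | 20 | $z'=2z+20$ | $(2,-1)$ |
| $\mathsf D$ | $z-2z'$ | 19 | $z'=(z-19)/2$ | $(-1,2)$ |
| $\mathsf F$ | $\lvert z\rvert-2z'$ | 19 | $z'=(\lvert z\rvert-19)/2$ | $([-1,1],2)$ |
| $\mathsf G$ | $\lvert z'\rvert-2z$ | 20 | $\lvert z'\rvert=2z+20$ | $(2,[-1,1])$ |
| $\mathsf S$ | $-2z$ | 20 | $(z,z')=(-10,0)$ | $(2,0)$ |
| $\mathsf E$ | $-2z'$ | 19 | $(z,z')=(0,-19/2)$ | $(0,2)$ |

A word of length $m-1$ defines an instance: place its $t$-th letter between rows $t$ and $t+1$, and add the contributions received by each row.

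Every value of a contribution is a convex combination of columns in (2), so every scenario is feasible. Every column has a positive sum of entries, so every feasible set is bounded.

Since midpoints and radii add, we have

$$\tilde b^ty+R(y)=\sum_t g_t(z_t,z_{t+1}).$$

Let $\Theta=\sum_t\theta_t$. A *run* of the word is a sequence satisfying (3) and $g_t=\theta_t$ at every step. By (1),

$$W\ge\Theta\quad\Longleftrightarrow\quad\text{the word has a run.}\tag{4}$$

**Lemma 1.** *Let $\kappa$ be $2$, $3$, or $1+a$, where $a\in[0,1)$ is a multiple of $2^{-\ell}$ and $\ell\geq1$. One can construct a word $\mathsf T_\kappa$ of length $O(\ell)$ in the letters $\mathsf U,\mathsf D$, starting with $\mathsf U$ and ending with $\mathsf D$, such that every run starting at $z$ ends at $z+\kappa$. A run exists whenever $z\ge-10$.*

**Proof.** Define a height, initially zero, which $\mathsf U$ raises by one and $\mathsf D$ lowers by one. We use words whose height stays nonnegative and ends at zero.

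At height $h$, consider $(z+20)/2^h$. The letter $\mathsf U$ preserves this quantity. The letter $\mathsf D$, applied at height $h$, increases it by $2^{-h}$. Hence $\mathsf T_2=(\mathsf{UD})^4$ and $\mathsf T_3=(\mathsf{UD})^6$ have the required effect.

The word $\mathsf U^\ell\mathsf D^\ell$ adds $1-2^{-\ell}$. Inserting $\mathsf{UD}$ at a position of height $h-1$ adds a further $2^{-h}$. One insertion with $h=\ell$, and one for each nonzero binary digit of $a$, give $\mathsf T_{1+a}$.

Now start at $z\ge-10$ and follow the equations of the letters. Then $z+20\ge10\cdot2^h$ throughout. In particular, $z\ge-10$ always, and $z\ge0$ at positive height.

At a $\mathsf U$-step, $z'\geq0$, so the second inequality of (3) is tight. The first holds because $|z|\le\max\{10,z'\}$. At a $\mathsf D$-step, $z\ge0$, so the first inequality is tight. The second holds because $|z'|\le(z+19)/2\le2z+20$. ∎

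**Lemma 2.** *Every run of $\mathsf{FG}$ starting at $z$ ends at $\pm(|z|+1)$. If $|z|\le5$, runs exist for both signs.*

**Proof.** The equations give $z'=(|z|-19)/2$ and $|z''|=|z|+1$. They make one inequality of (3) tight at each step. For $|z|\le5$, the other two hold as well:

$$|z'|-2z\le\tfrac{19}2+10<20,\qquad |z'|-2z''\le\tfrac{19-|z|}2+2(|z|+1)\le19.\qquad∎$$

### 3.3 Proof of Theorem 1

An extreme scenario is a certificate, so the problem belongs to NP.

PARTITION asks whether positive integers $p_1,\dots,p_k$ admit signs $s_i\in\{-1,1\}$ with $\sum s_ip_i=0$. Take the least $\ell$ with $2^\ell>\sum p_i$, and put $a_i=p_i/2^\ell$. Then $\sum a_i<1$. We use the word

$$\mathsf S\ \mathsf B_1\cdots\mathsf B_k\ \mathsf T_2\ \mathsf E,\qquad\text{where}\quad \mathsf B_i=\mathsf T_{1+a_i}\,\mathsf{FG}\,\mathsf T_3\,\mathsf{FG}.$$

Its length is $O(k\ell)$. The first and last right-hand sides equal $2$. Each other right-hand side is determined by the two adjacent letters:

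| $\mathsf{UD}$ | $\mathsf{UU},\mathsf{DD}$ | $\mathsf{SU},\mathsf{DE}$ | $\mathsf{DU},\mathsf{FG}$ | $\mathsf{DF},\mathsf{GU}$ |
|---|---|---|---|---|
| $-2$ | $1$ | $2$ | $4$ | $[1,3]$ |

By (4), it remains to prove that a run exists exactly when a partition exists. Congruences below are between real numbers, modulo $2$.

*From a run to a partition.* Let $u_0=0$ be the value after $\mathsf S$, and let $u_i$ be the value after $\mathsf B_i$. By Lemmas 1 and 2, $\mathsf T_\kappa\mathsf{FG}$ sends $z$ to a number of the form $\pm(z+\kappa)\pm1$, which is congruent to $\pm(z+\kappa-1)$. Therefore

$$u_i\equiv\pm(u_{i-1}+a_i).\tag{5}$$

The suffix $\mathsf T_2\mathsf E$ forces $u_k=-2$. So some signed sum of the $a_i$ is an even integer. Its absolute value is less than $1$, hence it is zero.

*From a partition to a run.* Suppose that $\sum s_ia_i=0$. Write

$$\Sigma_i=\sum_{j\le i}s_ja_j,\qquad \alpha_i=\sum_{j\le i}a_j<1.$$

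The pairs listed for $\mathsf S$ and $\mathsf E$ satisfy (3). We construct the run block by block, keeping

$$u_{i-1}\equiv s_i\Sigma_{i-1},\qquad |u_{i-1}|\le3+\alpha_{i-1}\tag{6}$$

at the start of $\mathsf B_i$. This holds for $i=1$.

The word $\mathsf T_{1+a_i}$ leads to $\xi=u_{i-1}+1+a_i$, with $|\xi|\le4+\alpha_i<5$. In the first $\mathsf{FG}$, choose the negative value $-|\xi|-1>-6$. The word $\mathsf T_3$ then leads to $\xi'=2-|\xi|$, with $|\xi'|\le2+\alpha_i$.

The second $\mathsf{FG}$ allows two opposite values, of absolute value between $1$ and $3+\alpha_i$. By (5) and (6), they are congruent to $\Sigma_i$ and $-\Sigma_i$. If $i<k$, choose one congruent to $s_{i+1}\Sigma_i$, which restores (6).

If $i=k$, then $\Sigma_k=0$. The two values are even integers of absolute value in $[1,4)$, so they are $\pm2$. Choose $-2$. The word $\mathsf T_2$ leads to $0$, and $\mathsf E$ completes the run. ∎

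**Remark 1.** Since $A$ and $c$ depend only on $m$, unlimited preprocessing of the model does not remove the difficulty. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no description of polynomial size allows $W$ to be computed in polynomial time from the intervals.

## 4 The worst optimum: the case of bounded treedepth

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least height of such a forest, counted in vertices. In an elimination forest of the row graph, the support of each column lies on a path from a root to a leaf.

### 4.1 An exact algorithm

**Lemma 3.** *Let $P=\{y:a_j^ty\le c_j\text{ for all }j\}$ be a polytope whose variables are the nodes of a rooted tree of height at most $d$. Suppose that each $a_j$ is supported on a root-to-leaf path. At every vertex of $P$, the unit vector $e$ of the root is a linear combination of at most $2^{d-1}$ vectors $a_j$ of tight constraints.*

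**Proof.** Let $V_h$ be the set of nodes of depth at most $h$, the root having depth $1$. For $h=d,\dots,1$, we construct a family spanning $\mathbb R^{V_h}$. Each member will be supported on a root-to-leaf path and be a combination of at most $2^{d-h}$ tight vectors.

For $h=d$, take all tight vectors. Given the family for $h>1$, choose for each node $i$ of depth $h$ a member that is nonzero at $i$. Use this pivot to eliminate coordinate $i$ from the other members. All vectors involved are supported on the path from the root to $i$. Thus the support property is preserved, and each member is combined with at most one pivot.

Discard the $|V_h|-|V_{h-1}|$ pivots. The remaining vectors lie in $\mathbb R^{V_{h-1}}$, and span it by a dimension count. For $h=1$, some member is a nonzero multiple of $e$. ∎

**Theorem 2.** *If the row graph has treedepth at most $d$, then $W$ and a worst scenario can be computed in time $(n+2m)^{2^d}L^{O(1)}$.*

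**Proof.** An elimination forest can be found in time $m^dL^{O(1)}$ by trying every root in each component recursively. We solve (1) over $Y_M$, which has $N=n+2m$ constraints, treating the trees separately.

For every nonempty set $J$ of at most $2^{d-1}$ constraints, try to solve $\sum_{j\in J}\lambda_ja_j=e$. If a solution exists, choose one and record $\sum_{j\in J}\lambda_jc_j$ as a candidate for the root variable. When all constraints of $J$ are tight at a point, this candidate is the root coordinate of that point. By Lemma 3, the candidates include the root coordinate of an optimal vertex.

Substitute each candidate, rejecting it if it violates a constraint on the root alone. The remaining constraints and objective split among the subtrees. Each part again maximizes a separable convex function over a possibly empty polytope. Solve the parts recursively, reject the candidate if one is infeasible, and keep the best result. By induction this gives an optimal $y$, and $b(y)$ is a worst scenario.

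At each node, the total number of sets examined is at most $N^{2^{d-1}+\dots+2+1}<N^{2^d}$. The multipliers $\lambda$ depend only on submatrices of the original constraints, so they have polynomial length. The values substituted along a path solve a unit triangular system with coefficients of polynomial length. They too have polynomial length, with a degree independent of $d$. ∎

### 4.2 Optimality of the exponent

We use a standard consequence of the Exponential Time Hypothesis (ETH), obtained from sparsification [14] and the usual reduction from 3-SAT: for some $\gamma_0>0$, SUBSET SUM with $q$ numbers of $O(q)$ bits cannot be solved in time $O(2^{\gamma_0q})$.

**Theorem 3.** *Under ETH, there is $\gamma>0$ such that, for every sufficiently large $d$, no algorithm computes $W$ in time $O(L^{\gamma2^d})$ on row graphs of treedepth at most $d$.*

**Proof.** Let $k=2^{d-1}-2$. Split the $q$ numbers into $k$ groups of size at most $\lceil q/k\rceil$. Let $S_i$ be the set of subset sums of group $i$, and let $C_i$ be the set of midpoints of consecutive elements of $S_i$. For every real $\Delta$,

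$$\sum_{s\in S_i}|\Delta-s|-\sum_{\mu\in C_i}|\Delta-\mu|=\operatorname{dist}(\Delta,S_i)+\kappa_i,\qquad \kappa_i=\tfrac12(\max S_i-\min S_i).\tag{7}$$

Indeed, the two sides agree to the left of $S_i$ and have the same changes of slope.

Introduce dual variables $y_0,\dots,y_k$ with right-hand side $0$. Fix $y_0=0$, fix $y_k$ to the target sum, and write $\Delta_i$ for $y_i-y_{i-1}$. Add:

- for each $s\in S_i$, a variable $t_{is}\ge|\Delta_i-s|$ with right-hand side $-1$;
- for each $\mu\in C_i$, a variable $u_{i\mu}=\Delta_i-\mu$ with right-hand side $[-1,1]$.

The dual is feasible. By (7), $W\le-\sum\kappa_i$, with equality exactly when we can choose all $\Delta_i\in S_i$, that is, when the target is a subset sum.

The path $y_0,\dots,y_k$ has $2^{d-1}-1$ vertices, so repeated bisection gives an elimination tree of height $d-1$. Each other variable can be attached below the deeper of its two neighbours. The treedepth is thus at most $d$.

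For fixed $d$, the length and construction time are at most $2^{2q/k}q^{O(1)}$. Since $2^d\le4k$ for $d\geq3$, the supposed algorithm takes time $2^{8\gamma q}q^{O(1)}$. This contradicts ETH if $\gamma=\gamma_0/9$ and $2/k<\gamma_0$. ∎

## 5 The worst optimum: the case of bounded treewidth

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and the *treewidth* is the least possible width. In a decomposition of the row graph, every column has its support in some bag.

Adding an isolated equation $x_0=1$ with cost $-\Theta$ to Theorem 1 makes it NP-hard to distinguish $W=0$ from $W<0$. A relative error on $W$ is therefore out of reach, and we measure the error on the radii instead. When $\tilde b=0$, the two notions coincide, since $W(\rho)=\rho W$.

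### 5.1 Maximizing $R$ with exact feasibility

As in [5], we discretize along a tree decomposition. We use a norm adapted to the polytope, which allows all discretization errors to be repaired.

**Lemma 4.** *Let $P=\{y:a_j^ty\le c_j,\ j=1,\dots,N\}$ be a nonempty rational polytope. Suppose we are given a tree decomposition with $\tau$ bags of at most $k$ variables, each constraint being supported in a bag. For $0<\varepsilon<1$, one can find $\hat y\in P$ with $R(\hat y)\ge(1-\varepsilon)\max_PR$ in time polynomial in the input length and $(N\tau/\varepsilon)^k$.*

**Proof.** Write $R^*=\max_PR$ and $\delta=\varepsilon/(9\tau^2N)$. As $P$ is bounded, we may assume $k\le N$.

*The norm.* Let $s_j(y)=c_j-a_j^ty$ and $\sigma_j=\max_Ps_j$. Compute a maximizer for each $j$, and let $y^0$ be their average. Then $s_j(y^0)\ge\sigma_j/N$. Define

$$H=\{g:a_j^tg=0\text{ whenever }\sigma_j=0\},\qquad \|g\|^2=\sum_{j:\sigma_j>0}(a_j^tg/\sigma_j)^2.$$

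This is a Euclidean norm on $H$, because $P$ is bounded. Every $y\in P$ satisfies $y-y^0\in H$ and $\|y-y^0\|\le N$. Moreover, for $g\in H$,

$$|a_j^tg|\le\sigma_j\|g\|,\qquad R(g)\le NR^*\|g\|.\tag{8}$$

The first inequality is immediate. It implies $y^0\pm g\in P$ when $\|g\|\le1/N$. In that case $2R(g)\le R(y^0+g)+R(y^0-g)\le2R^*$, which proves the second.

*The grids.* For a set $B$ of variables, let $H_B$ be the orthogonal complement in $H$ of $\{g\in H:g|_B=0\}$. Let $\pi_B$ be the orthogonal projection onto $H_B$. Then $\dim H_B\le|B|$, the vectors $\pi_Bg$ and $g$ agree on $B$, and $\pi_S\pi_B=\pi_S$ for $S\subseteq B$.

For each bag $B$, compute a rational orthogonal basis of $H_B$ with lengths in $[1/2,1]$. Let $\Gamma_B$ consist of the vectors whose coordinates in this basis are multiples of $\delta/k$ in $[-2N,2N]$. It has at most $(4Nk/\delta+1)^k$ elements. Every vector of $H_B$ of norm at most $N$ is within distance $\delta$ of $\Gamma_B$.

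*The dynamic program.* Assign each constraint to a bag containing its support, and each variable to one bag containing it. Let $R_B$ be the sum of the terms of $R$ assigned to $B$. Call a choice of $g^B\in\Gamma_B$ for all bags *admissible* if

- $s_j(y^0+g^B)\ge-\delta\sigma_j$ for every constraint $j$ assigned to $B$;
- $\|\pi_{B\cap B'}(g^B-g^{B'})\|\le2\delta$ for all adjacent bags $B,B'$.

Each condition involves one bag or two adjacent bags, and can be tested in rational arithmetic. Dynamic programming on the tree therefore finds, within the stated time, an admissible choice maximizing

$$\Phi=\sum_BR_B(y^0+g^B).$$

To bound this maximum, let $y^0+g^*$ maximize $R$ on $P$, and choose $g^B\in\Gamma_B$ within distance $\delta$ of $\pi_Bg^*$. By (8) and the properties of the projections, this choice is admissible and has $\Phi\ge(1-\tau N\delta)R^*$.

*The repair.* Take the computed choice and root the tree. Put $e^B=0$ at the root. For a child $B'$ of $B$, put

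$$e^{B'}=e^B+\pi_{B\cap B'}(g^B-g^{B'}).$$

Then $e^B\in H$ and $\|e^B\|\le2\tau\delta$. The vectors $g^B+e^B$ and $g^{B'}+e^{B'}$ agree on $B\cap B'$. Since the bags containing a variable are connected, there is a vector $\bar y$ that agrees with $y^0+g^B+e^B$ on each bag $B$.

Set $\eta=3\tau^2N\delta=\varepsilon/3$. Applying (8) in each bag gives

$$s_j(\bar y)\ge-(2\tau+1)\delta\sigma_j\ge-\eta\sigma_j/N,$$

$$R(\bar y)\ge\Phi-2\tau^2N\delta R^*\ge(1-\eta)R^*.$$

Hence $\hat y=(\bar y+\eta y^0)/(1+\eta)$ has nonnegative slacks and belongs to $P$. Since $R(y^0)\le R^*$,

$$R(\hat y)\ge\frac{1-2\eta}{1+\eta}R^*\ge(1-\varepsilon)R^*.\qquad∎$$

### 5.2 The approximation scheme

**Theorem 4.** *Fix $w\ge1$. If the row graph has treewidth at most $w$, then for every $0<\varepsilon<1$ one can compute, in time $(L/\varepsilon)^{O(w)}$, an extreme scenario $b$ such that*

$$W(1-\varepsilon)\le v(b)\le W.$$

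**Proof.** We may assume that $1/\varepsilon$ is an integer. Let $v_0=v(\tilde b)$ and $\Lambda(y)=v_0-\tilde b^ty$, which is nonnegative on $Y_M$. Let $y^*$ be a vertex of $Y_M$ attaining $W(1-\varepsilon)$. Since $W(1-\varepsilon)\ge v_0$, we have $\Lambda(y^*)\le R(y^*)$.

Vertices have polynomial length. So $\Lambda(y^*)$ is zero or lies in $[2^{-p},2^p]$, for a computable $p$ polynomial in $L$. Consider zero together with the geometric sequence of ratio $1+\varepsilon/2$ covering this interval. One of these $O(p/\varepsilon)$ values $\theta$ satisfies

$$\Lambda(y^*)\le\theta\le\Lambda(y^*)+\tfrac\varepsilon2R(y^*).\tag{9}$$

For each value $\theta$, we approximately maximize $R$ over the nonempty polytope $\{y\in Y_M:\Lambda(y)\le\theta\}$. Its one dense constraint is split into partial sums, as in [5]. Compute a rooted decomposition of the row graph of width at most $w$ [6], with $O(m)$ bags and at most two children per bag. Assign each row to one bag containing it. Add variables of radius zero defined by

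$$u_B=\sum_{B'\text{ child of }B}u_{B'}+\sum_{i\text{ assigned to }B}\tilde b_iy_i,$$

and place $u_B$ in $B$ and in its parent. The dense constraint becomes $u_{\mathrm{root}}\ge v_0-\theta$, and the bags have at most $w+4$ variables.

Apply Lemma 4 with accuracy $\varepsilon/2$. For the value in (9), the resulting $\hat y\in Y_M$ satisfies

$$\tilde b^t\hat y+R(\hat y)\ge v_0-\theta+(1-\tfrac\varepsilon2)R(y^*)\ge v_0-\Lambda(y^*)+(1-\varepsilon)R(y^*)=W(1-\varepsilon).$$

Among the scenarios $b(\hat y)$ obtained, return one of largest optimal value. ∎

## 6 The worst optimum: the case of planar row graphs

A LABEL COVER instance consists of a bipartite graph with edge set $E$, and a map $\phi_e:[K]\to[K]$ for each edge $e=uu'$, directed from left to right. A labelling satisfies $e$ if $\phi_e$ sends the label of $u$ to that of $u'$. By [1, 17], for every $\eta>0$ there is a constant $K$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\eta$ can.

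The first half of the next proof adapts the known use of such games for quadratic programming and norm maximization [3, 7]. The second half uses the usual linear crossover gadget.

**Theorem 5.** *For every fixed $0<\rho\le1$, it is NP-hard to find a scenario with $v(b)\ge W(\rho)$, and to approximate $W$ within a factor $1/\rho$. This holds even if the row graph is planar and $\tilde b=0$.*

**Proof.** Choose $\eta<\rho^2$. For every vertex $u$ and label $\alpha$, introduce a dual variable $y_{u\alpha}\ge0$, with $\sum_\alpha y_{u\alpha}\le1$. For every edge $e=uu'$, label $\beta$ and vector $\sigma\in\{-1,1\}^K$, impose

$$y_{u'\beta}=\sum_{\alpha:\phi_e(\alpha)=\beta}y_{u\alpha},\qquad y_{e\sigma}=\sum_\beta\sigma_\beta y_{u'\beta}.$$

These constraints define a polytope containing $0$. Give the new variables $y_{e\sigma}$ radius $1/(2^K|E|)$. All other radii and all midpoints are zero.

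A labelling satisfying all edges gives a point with $R(y)=1$. For any feasible $y$, the Cauchy–Schwarz inequality gives

$$R(y)^2\le\frac1{|E|}\sum_{uu'\in E}\sum_\beta y_{u'\beta}^2.$$

Label the vertices independently, giving $u$ the label $\alpha$ with probability at least $y_{u\alpha}$. The edge $uu'$ is satisfied with probability at least $\sum_\beta y_{u'\beta}^2$. Thus the two cases of LABEL COVER give $W=1$ and $W\le\sqrt\eta<\rho$, respectively. As $W(\rho)=\rho W$, either task in the statement distinguishes them.

It remains to make the row graph planar. Write the system just constructed as $A^ty\le c^t$, with $A$ of size $m\times n$. Draw an $m\times n$ array of squares, with a variable at the centre of each square and at the midpoint of each side. In square $(i,j)$, call the west, east, north, south and centre variables $p,p',q,q',s$. Impose

$$s=p+q,\qquad p'=s-q,\qquad q'=s+(a_{ij}-1)p.$$

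These equations give $p'=p$ and $q'=q+a_{ij}p$. Fix the variables on the north boundary to $0$, and bound the $j$-th variable on the south boundary above by $c_j$.

Projection onto the west boundary is a bijection from the new polytope to $Y$. Give the west boundary variables the original intervals, and all others right-hand side $0$. Every scenario then keeps its value.

Each edge of the new row graph lies inside one square. It joins either the centre to a midpoint, or the midpoints of two adjacent sides. Straight segments therefore give a planar drawing. ∎

## 7 Classification and duality

**Theorem 6.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the instances whose row graph belongs to $\mathcal G$ and whose scenarios all have a finite optimum.*

1. *If $\mathcal G$ excludes a path, then $W$ can be computed in polynomial time.*
2. *If $\mathcal G$ contains all paths but excludes a planar graph, then computing $W$ is strongly NP-hard, and a scenario of value at least $W(1-\varepsilon)$ can be found in time polynomial in $L$ and $1/\varepsilon$.*
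3. *If $\mathcal G$ contains all planar graphs, then finding a scenario of value at least $W(\rho)$ is NP-hard for every fixed $0<\rho\le1$.*

**Proof.** In the first case, a depth-first search forest is an elimination forest of bounded height, so Theorem 2 applies. In the second case, hardness follows from Theorem 1. Graphs excluding a fixed planar minor have bounded treewidth [18], so Theorem 4 applies. The third case is Theorem 5. ∎

As observed in [11, Section 5], problem (1) is also the optimization of the best case criterion over $Y$ with interval objective coefficients. All the results above therefore hold for that criterion. In particular, the hardness in [11, Theorem 6] already occurs on the fixed family of polyhedra (3).

## 8 Conclusion

The NP-hardness of the worst optimum does not require an unrestricted matrix, large numbers or infeasible scenarios. It occurs in the time-invariant model (2), with $[1,3]$ as the only nondegenerate interval. The table summarizes the results.

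| Row graph | Computing $W$ | Finding a scenario of value at least $W(\rho)$ |
|---|---|---|
| Treedepth at most $d$ | Time $L^{O(2^d)}$, with exponent of optimal order under ETH | Solved exactly |
| Treewidth at most $w$, $w\geq1$ | Strongly NP-hard, already for model (2) | Time $(L/\varepsilon)^{O(w)}$ for $\rho=1-\varepsilon$ |
| Planar | Strongly NP-hard | NP-hard for every fixed $\rho>0$ |

We leave two questions open. Is there a hard time-invariant model with one equation and fewer than four activities per period? Can the running time in Theorem 4 be replaced by $f(w,\varepsilon)L^{O(1)}$?
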